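\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^\intercal}
\newcommand{\hoff}{\mathcal{H}_{A,b}}
\newcommand{\qmin}{q_{\min}}
\newcommand{\qmax}{q_{\max}}
\DeclareMathOperator{\st}{s.t.}
\DeclareMathOperator{\trace}{trace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp dual bounds for solving Non-Convex Quadratic Programs\\ via Linear Integer Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-convex quadratic program (QP) over a polytope $\{x\ge 0: Ax=b\}$ can be written as a mixed-integer linear program (MILP) once bounds on its KKT multipliers $\lambda$ are known. Xia, Vera, and Zuluaga gave such bounds in terms of a Hoffman constant, and left their efficient computation open. We show that the Hoffman constant can be dispensed with. Let $R$ be the range of the objective over the polytope, $d$ the dimension of the polytope, $m$ the number of rows of $A$, and $U_j$ the largest feasible value of $x_j$. Every KKT point satisfies $U_j\lambda_j\le 4R$ and $\sum_jU_j\lambda_j\le 4dR$, and both constants are best possible.

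Although $R$ is hard to compute, we prove that linear programming yields valid bounds $V_j$ on the multipliers with $U_jV_j\le\min\{2d+4,6m\}R$, whatever the conditioning of the data and without a strictly feasible point. The dependence on $m$ is nearly optimal: under the Exponential Time Hypothesis, no polynomial-time algorithm achieves $O(m^{1-\epsilon})R$. In contrast, after adding one continuous variable to the MILP, the constant $4$ is achieved in polynomial time.
\end{abstract}

\section{Introduction}

{\em Quadratic programming} (QP) asks for the minimum of a quadratic function $q(x)=\frac12x\tr Hx+f\tr x$ over a polyhedron. We are concerned with global solutions when $q$ is non-convex and the feasible set $F=\{x\in\R^n_+:Ax=b\}$ is bounded. One way to find them is to pass the KKT conditions of the problem to a mixed-integer linear programming (MILP) solver, with complementarity expressed through binary variables. This requires a bound $U_j$ on each variable $x_j$ and a ``big-M'' bound $V_j$ on its multiplier $\lambda_j$. The first is found by linear programming. The second is the subject of this paper.

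\citet[Thm.~1]{XVZ} proved that some optimal KKT point satisfies $\sum_j\lambda_j\le M$, where $M$ is the product of a bound on the gradient of $q$ and a Hoffman constant of the constraints. They evaluated this constant for simplices and boxes. For other polytopes they bound it with an exponential-time algorithm, and they ask for general bounds that can be computed effectively.

Here we replace the Hoffman constant by the {\em range} $R=\max_Fq-\min_Fq$. Let $d$ be the dimension of $F$ and $m$ the number of rows of $A$. Under the same assumptions as \citet{XVZ}, we obtain the following.
\begin{itemize}
\item Every KKT point satisfies $U_j\lambda_j\le4R$ and $\sum_jU_j\lambda_j\le4dR$ (Theorem~\ref{thm:main}). The first bound is sharp on every irredundantly described polytope, and the second in every dimension. When the variables are scaled so that $U_j=1$, as \citet{XVZ} do for general QPs, the big-M of Theorem~\ref{thm:main} is never larger than theirs, and it can be smaller by a factor of $d$.
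\item Valid bounds with $U_jV_j\le\min\{2d+4,6m\}R$ can be computed in polynomial time (Theorem~\ref{thm:comp}). The main step is to show that the error of the {\em reformulation-linearization technique} (RLT) on an arbitrary polytope is at most $\min\{d,3m-2\}R$.
\item Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm can replace $6m$ by $O(m^{1-\epsilon})$ (Theorem~\ref{thm:hard}). This barrier concerns the usual form of the MILP. With one more continuous variable, big-M coefficients at most $4R/U_j$ can be computed in polynomial time (Theorem~\ref{thm:hom}).
\end{itemize}

We next review the related work and the origin of the tools used below. Hoffman constants and algorithms to compute them are studied by \citet{PVZ}. \citet{CB} bound the multipliers by linear programs that are finite when $F$ contains a strictly positive point. Our linear program is a strengthening of theirs, and its new feature is the guarantee on its value. \citet{GY} improve the bound of \citet{XVZ} when $F$ is the standard simplex, and our bounds extend theirs to all polytopes. Estimates of the bit size of solutions \citep{Vav90,Buch} also give polynomial-time computable big-M's, but these can be exponential in the input length. In bilevel optimization, \citet{KLPS} show that verifying a big-M is hard. Theorem~\ref{thm:hard} concerns instead the size of the valid big-M's that one can find.

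Testing a multiplier against a feasible point is a classical way to bound it \citep[see, e.g.,][]{Mang}, and the constant $4$ is that of Markov's inequality for quadratics \citep[see][]{BE}. Measuring errors relative to the range is customary in non-convex QP \citep{Vav92}. The RLT relaxation of QP is developed in \citet{ST}, and its polyhedral structure in \citet{QY}. Our error bound in terms of $d$, and the example showing that it is tight, are QP counterparts of the tensor norm estimate and the spherical model of \citet{LPW}. For products of simplices, the bound in terms of $m$ is analogous to known bounds on non-signalling violations of Bell inequalities \citep{APV}. We are not aware of such a bound for general polytopes. The hardness proof adapts the encoding of two-prover games as QPs \citep{BR}, and relies on a theorem of \citet{DM}.

Section~\ref{sec:bounds} derives the bounds, shows how to compute them, and compares them with earlier ones. Section~\ref{sec:complexity} determines how far the computable bounds can be improved. Section~\ref{sec:conclusion} contains closing remarks.

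\section{Dual bounds for non-convex QPs}
\label{sec:bounds}

The problem under study is
\[
{\rm QP:}\qquad \min\left\{q(x):=\tfrac12x\tr Hx+f\tr x \;:\; x\in F\right\},\qquad F:=\{x\in\R^n_+:Ax=b\},
\]
with $H\in\R^{n\times n}$ symmetric, $f\in\R^n$, $A\in\R^{m\times n}$, and $b\in\R^m$. Our only standing assumption is that $F$ is non-empty and bounded. Statements about running time refer to rational data. We write $d=\dim F$, $e$ for the all-ones vector, $e_j$ for the unit vectors, and $H\bullet X=\trace(HX)$. For each $j$, let
\[
U_j:=\max\{x_j:x\in F\},
\]
and fix a maximizer $y^j\in F$. Let $J:=\{j:U_j>0\}$. The variables outside $J$ vanish on $F$.

\subsection{Mixed-integer linear programming reformulation}

A {\em KKT point} is a triple $(x,\mu,\lambda)\in\R^{n}\times\R^m\times\R^n$ with
\[
x\in F,\qquad \lambda=Hx+f+A\tr\mu\ge0,\qquad x\tr\lambda=0.
\]
It is {\em optimal} if $x$ solves QP. Since the constraints are linear, every solution of QP extends to a KKT point. At a KKT point, $q(x)=\frac12(f\tr x-b\tr\mu)$ \citep{GT}. This leads to the MILP of \citet{XVZ}:
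\[
\begin{array}{rrll}
{\rm IQP:}\qquad&\min&\frac12(f\tr x-b\tr\mu)\\
&\st&Hx+f+A\tr\mu-\lambda=0,\quad Ax=b\\
&&0\le x_j\le U_jz_j,\quad 0\le\lambda_j\le V_j(1-z_j),\quad z_j\in\{0,1\}& j=1,\dots,n.
\end{array}
\]
We call $V\in\R^n_+$ {\em valid} if some optimal KKT point has $\lambda\le V$. These are exactly the vectors for which IQP and QP have the same optimal value.

The size of $V_j$ alone means little, because multiplying $x_j$ by a constant divides $\lambda_j$ by that constant. The product $U_jV_j$ is unaffected, and it is the quantity we bound. It also controls the effect of integrality tolerances. If every $z_j$ is within $\epsilon$ of $\{0,1\}$, then the objective of IQP differs from $q(x)$ by $\frac12x\tr\lambda\le\frac\epsilon2\sum_jU_jV_j$.

\subsection{Bounding the dual variables}

We first recall the result to be improved. Fix norms $\|\cdot\|_\alpha$ and $\|\cdot\|_\beta$ on $\R^n$, and let $\|\cdot\|^*_\alpha$ be the dual of the first. We take $\|\cdot\|_\beta$ to be monotone on $\R^n_+$, as every $\ell_p$ norm is. Let $\hoff$ be the least constant such that
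\[
\min_{x\in F}\|x-y\|_\alpha\le\hoff\|y^-\|_\beta\qquad\text{whenever }Ay=b,
\]
where $y^-_i=\max\{0,-y_i\}$. \citet[Thm.~1]{XVZ} state that some optimal KKT point has $e\tr\lambda\le M$, provided that $M$ exceeds
\begin{equation}\label{eq:M0}
M_0:=\Big(\max_{x\in F}\|Hx\|^*_\alpha+\|f\|^*_\alpha\Big)\hoff\|e\|_\beta .
\end{equation}
Our bounds use quantities that depend only on the values of $q$ on $F$.

\begin{definition}
Let $\qmin$ and $\qmax$ be the minimum and the maximum of $q$ on $F$. Define
\[
R:=\qmax-\qmin,\qquad G:=\max_{x,y\in F}(Hx+f)\tr(y-x),\qquad B(x,y):=\tfrac12x\tr Hy+\tfrac12f\tr(x+y).
\]
\end{definition}

Two facts about $B$ will be used throughout. First, expanding the right-hand side shows that $B(x,y)=2q(\frac{x+y}2)-\frac12q(x)-\frac12q(y)$. Therefore
\begin{equation}\label{eq:Brange}
\qmin-R\le B(x,y)\le\qmin+2R\qquad\text{for all }x,y\in F.
\end{equation}
Second, if $\lambda=Hx+f+A\tr\mu$ and $y\in F$, then
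\begin{equation}\label{eq:test}
\lambda\tr y=x\tr Hy+f\tr y+b\tr\mu=2B(x,y)-(f\tr x-b\tr\mu).
\end{equation}
At a KKT point this becomes
\begin{equation}\label{eq:testKKT}
\lambda\tr y=2B(x,y)-2q(x)=(Hx+f)\tr(y-x).
\end{equation}

\begin{theorem}\label{thm:main}
Let $F$ be non-empty and bounded. Every KKT point $(x,\mu,\lambda)$ of QP satisfies
\[
U_j\lambda_j\le G\le4R\quad(j=1,\dots,n),\qquad\text{and}\qquad U\tr\lambda\le dG\le4dR.
\]
Moreover, $G\le M_0\max_jU_j$ for every choice of the norms in \eqref{eq:M0}.
\end{theorem}

\begin{proof}
The second equality in \eqref{eq:testKKT} holds for all $x,y$. Together with \eqref{eq:Brange} it gives $G\le2(\qmin+2R)-2\qmin=4R$. Since $\lambda\ge0$ and $y^j\ge0$, equation \eqref{eq:testKKT} gives $U_j\lambda_j\le\lambda\tr y^j\le G$.

To bound the sum, let $S=\{j\in J:x_j=0\}$ and
\[
\Lambda=\{s\in\R^n_+:\ s_j=0\text{ for }j\notin S,\ \ s\tr v=\lambda\tr v\text{ for all }v\in F-F\}.
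\]
Setting the entries of $\lambda$ outside $J$ to zero gives a point of $\Lambda$ and does not change $U\tr\lambda$. For $s\in\Lambda$ and any $j$,
\[
U_js_j\le s\tr y^j=s\tr(y^j-x)=\lambda\tr(y^j-x)=\lambda\tr y^j\le G.
\]
Hence $\Lambda$ is a polytope. It is cut out of $\R^S_+$ by $d$ linear equations, so each of its vertices has at most $d$ non-zero entries. The maximum of $U\tr s$ over $\Lambda$ is attained at a vertex, and is therefore at most $dG$.

For the last claim, take any $x,y\in F$ and $t>0$. The point $y(t)=x+t(y-x)$ satisfies $Ay(t)=b$ and $y(t)\ge-tU$. Thus there is $x(t)\in F$ with $\|y(t)-x(t)\|_\alpha\le t\hoff\|U\|_\beta$. Divide by $t$ and let $t\to\infty$. As $F$ is bounded,
\[
\|y-x\|_\alpha\le\hoff\|U\|_\beta\le\hoff\|e\|_\beta\max_jU_j .
\]
The claim follows from $(Hx+f)\tr(y-x)\le(\|Hx\|_\alpha^*+\|f\|_\alpha^*)\|y-x\|_\alpha$.
\end{proof}

The next result shows that, given the range, no further knowledge of the polytope can improve the bound $4R/U_j$.

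\begin{proposition}\label{prop:sharp}
Let $d\ge1$ and $\epsilon>0$.
\begin{enumerate}
\item[(a)] Suppose that $\{x\in F:x_j=0\}$ is a facet of $F$ that is not defined by any other index. Then there is an objective with $R>0$ such that every optimal KKT point has $U_j\lambda_j\ge(4-\epsilon)R$.
\item[(b)] If $F$ is the standard simplex in $\R^{d+1}$, there is an objective with $R>0$ such that every optimal KKT point has $U\tr\lambda\ge(4-\epsilon)dR$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\bar x$ be in the relative interior of the facet. Then $\bar x_i>0$ for $i\in J\setminus\{j\}$, since otherwise the proper face $\{x\in F:x_i=0\}$ would contain the facet and hence equal it. For $\delta>0$ take, up to an additive constant,
\[
q(x)=\frac{x_j}{U_j}\Big(1-\frac{x_j}{U_j}\Big)+\delta\|x-\bar x\|_2^2 .
\]
Its only minimizer on $F$ is $\bar x$, and $R\to\frac14$ as $\delta\to0$. Every multiplier at $\bar x$ vanishes on $J\setminus\{j\}$. So \eqref{eq:testKKT} gives $U_j\lambda_j=\lambda\tr y^j=1$.

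(b) Let $t=x_1+\dots+x_d$ and $q(x)=t(1-t)+\delta t$. The only minimizer is $e_{d+1}$, where $\mu=0$ and $\lambda_1=\dots=\lambda_d=1+\delta$. Here $U=e$, and again $R\to\frac14$ as $\delta\to0$.
\end{proof}

\subsection{Computation of the dual bounds}

Evaluating $R$ or $G$ is itself a non-convex problem. To get computable bounds we use the RLT relaxation of $\{(x,xx\tr):x\in F\}$, namely
\[
\mathcal F:=\{(x,X):\ x\in F,\ X=X\tr\in\R_+^{n\times n},\ AX=bx\tr\}.
\]
If $(x,X)\in\mathcal F$, then the columns of $X$ can be written as
\begin{equation}\label{eq:columns}
Xe_j=x_jp^j\quad\text{with }p^j\in F,\qquad j=1,\dots,n.
\end{equation}
This is immediate if $x_j>0$. If $x_j=0$, then $Xe_j$ is a recession direction of $F$, so it is zero and any $p^j\in F$ will do. We now bound the error of this relaxation in two ways.

\subsubsection{Polytopes of small dimension.}

\begin{proposition}\label{prop:dim}
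Every $(x,X)\in\mathcal F$ satisfies $\frac12H\bullet X+f\tr x\ge\qmin-dR$.
\end{proposition}

\begin{proof}
Let $D=X-xx\tr$, so that $D$ is symmetric and $AD=0$. Since $\frac12H\bullet X+f\tr x=q(x)+\frac12\trace(HD)$, it suffices to prove $|\trace(HD)|\le2dR$. We use the seminorm $w(a)=\max\{a\tr v:v\in F-F\}$.

We first claim that
\begin{equation}\label{eq:D}
|a\tr Da'|\le\tfrac14w(a)w(a')\qquad\text{for all }a,a'\in\R^n.
\end{equation}
By linear programming duality, $a=A\tr\nu+s$ with $s\ge0$ and $b\tr\nu=\min_{y\in F}a\tr y$. Thus $\sigma:=s\tr x=a\tr x-\min_{y\in F}a\tr y$ lies in $[0,w(a)]$. Define $s'$ and $\sigma'$ from $a'$ in the same way. Then
\[
a\tr Da'=s\tr Ds'=s\tr Xs'-\sigma\sigma'\ge-\sigma\sigma'.
\]
The same argument for $(-a,-a')$ gives $a\tr Da'\ge-(w(a)-\sigma)(w(a')-\sigma')$. The smaller of the numbers $\sigma\sigma'$ and $(w(a)-\sigma)(w(a')-\sigma')$ is at most their geometric mean, which is at most $\frac14w(a)w(a')$. This proves the lower bound in \eqref{eq:D}. Replacing $a$ by $-a$ gives the upper bound.

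Next, for $y,y',z,z'\in F$,
\[
(y-y')\tr H(z-z')=4\Big[q\big(\tfrac{y+z}2\big)-q\big(\tfrac{y+z'}2\big)-q\big(\tfrac{y'+z}2\big)+q\big(\tfrac{y'+z'}2\big)\Big]\le8R.
\]
So $w(Hv)\le8R$ for $v\in F-F$, and \eqref{eq:D} yields
\[
w(HDa)=\max_{v\in F-F}(Hv)\tr Da\le2R\,w(a).
\]
The subspace $W=\{a:w(a)=0\}$ has codimension $d$, and $D$ vanishes on it by \eqref{eq:D}. Hence $HD$ induces a linear map on $\R^n/W$ with the same trace. On this quotient $w$ is a norm, and the induced map has operator norm at most $2R$. Its $d$ complex eigenvalues therefore have modulus at most $2R$.
\end{proof}

\subsubsection{Polytopes with few equality constraints.}

For a simplex, $d=n-1$ while $m=1$, so a bound in terms of $m$ can be much stronger. We use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one \citep[see][]{LT}.

\begin{proposition}\label{prop:rows}
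Every $(x,X)\in\mathcal F$ satisfies $\frac12H\bullet X+f\tr x\ge\qmin-(3m-2)R$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:dim} we may assume $F\ne\{0\}$. Since $e\tr y$ is bounded on $F$, duality gives a vector $u=A\tr\nu^0>0$. On $F$, the function $u\tr y$ equals the constant $b\tr\nu^0$, which must be positive. Scale $\nu^0$ so that this constant is $1$. Then $Xu=x$. Let
\[
K=\tfrac12(H+fu\tr+uf\tr)-(\qmin-R)uu\tr .
\]
For $p,y\in F$ we have $y\tr Kp=B(p,y)-\qmin+R$, which lies in $[0,3R]$ by \eqref{eq:Brange}. Also $K\bullet X=\frac12H\bullet X+f\tr x-\qmin+R$. So we must show that $K\bullet X\ge-3(m-1)R$.

Let $E=\{A\tr\nu:b\tr\nu=0\}$. This subspace has dimension $r\le m-1$, because $b\ne0$. Every $v\in E$ satisfies $x\tr v=0$ and $Xv=0$. Take $p^j$ as in \eqref{eq:columns}, and let $t_j=\min_{y\in F}y\tr Kp^j\ge0$. By duality there is $\nu^j$ with $Kp^j\ge A\tr\nu^j$ and $b\tr\nu^j=t_j$. The vector $s^j=Kp^j-A\tr\nu^j+t_ju$ then satisfies
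\begin{equation}\label{eq:sj}
s^j\ge0,\qquad Kp^j-s^j\in E,\qquad x\tr s^j=x\tr Kp^j\le3R .
\end{equation}

Fix $\epsilon>0$ and give $\R^n$ the norm $\|v\|=\sum_i(x_i+\epsilon)|v_i|$. Let $v^1,\dots,v^r$ be an Auerbach basis of $E$. By the Hahn--Banach theorem, its coordinate functionals extend to functionals $\varphi_1,\dots,\varphi_r$ of norm one on $\R^n$. The map $Pv=\sum_k\varphi_k(v)v^k$ is a projection onto $E$. Thus $XP=0$, and $(I-P)Kp^j=(I-P)s^j$ by \eqref{eq:sj}. It follows that
\begin{align*}
K\bullet X&=\trace\big(X(I-P)K\big)=\trace\big((I-P)KX\big)=\sum_jx_j\big((I-P)s^j\big)_j\\
&=\sum_jx_js^j_j-\sum_{k=1}^r\sum_jx_jv^k_j\,\varphi_k(s^j)\\
&\ge-\sum_{k=1}^r\Big(\sum_jx_j|v^k_j|\Big)\max_j\|s^j\|\ \ge\ -(m-1)\big(3R+\epsilon\max_je\tr s^j\big).
\end{align*}
The vectors $s^j$ do not depend on $\epsilon$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\subsubsection{General Quadratic Programming.}

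For $j\in J$, consider the linear program
\begin{equation}\label{eq:LP}
V_j:=\max\left\{\lambda_j:\ (x,X)\in\mathcal F,\ \ \lambda=Hx+f+A\tr\mu\ge0,\ \ H\bullet X+f\tr x+b\tr\mu=0\right\}.
\end{equation}
The multipliers outside $J$ are unbounded. The corresponding variables could be deleted from QP, but the next result covers them as well.

\begin{theorem}\label{thm:comp}
Let $F$ be non-empty and bounded. For $j\in J$, every KKT point has $\lambda_j\le V_j$, and
\[
U_jV_j\le\min\{2d+4,\,6m\}\,R .
\]
Moreover, $(V_j)_{j\in J}$ can be computed, and extended to a valid vector $V\in\R^n_+$, in polynomial time.
\end{theorem}

\begin{proof}
A KKT point with $X=xx\tr$ is feasible for \eqref{eq:LP}, since the last equation then reads $x\tr\lambda=0$. This proves the first claim.

Let $\gamma=\min\{d,3m-2\}$, and take any feasible point of \eqref{eq:LP}. The last equation of \eqref{eq:LP} and Propositions~\ref{prop:dim} and~\ref{prop:rows} give
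\[
f\tr x-b\tr\mu=H\bullet X+2f\tr x\ge2\qmin-2\gamma R.
\]
By \eqref{eq:test} and \eqref{eq:Brange},
\[
U_j\lambda_j\le\lambda\tr y^j\le2(\qmin+2R)-(2\qmin-2\gamma R)=(2\gamma+4)R .
\]
This is the stated bound. The linear programs \eqref{eq:LP} have polynomial size.

It remains to treat $j\notin J$. The maximum of $\sum_{j\notin J}x_j$ over $F$ is zero. Solving the dual linear program gives $\nu$ such that $a=A\tr\nu\ge0$, $b\tr\nu=0$, and $a_j\ge1$ for $j\notin J$. Since $a\tr y=0$ on $F$, we have $a_J=0$. Given a KKT point $(x,\mu,\lambda)$, put
\[
\mu'=(A_J\tr)^\dagger(\lambda-Hx-f)_J,\qquad\lambda'=Hx+f+A\tr\mu',
\]
where $A_J$ consists of the columns indexed by $J$ and $\dagger$ denotes the pseudoinverse. Then $\lambda'_J=\lambda_J$, and $\lambda'$ is an explicit affine function of $(x,\lambda_J)$. Let $t$ be the maximum of $\|\lambda'\|_\infty$ over the box $0\le x\le U$, $0\le\lambda_J\le V_J$. It is computable in polynomial time. The triple $(x,\mu'+t\nu,\lambda'+ta)$ is a KKT point with the same $x$ and the same multipliers on $J$. Its other multipliers lie in $[0,t(1+a_j)]$. So we may set $V_j=t(1+a_j)$ for $j\notin J$.
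\end{proof}

\subsubsection{Bound comparison.}

Suppose that $U=e$. This is arranged by deleting the variables outside $J$ and rescaling the others.

\paragraph{The Hoffman bound.} By Theorem~\ref{thm:main}, the vector $Ge$ is valid and $G\le M_0$. For computations on general QPs, \citet[eq.~(23)]{XVZ} use $\ell_\infty$ norms and multiply $\sum_{i,k}|H_{ik}|+\|f\|_1$ by an upper bound on $\hoff$. This factor is at least one if $d\ge1$, because $\|x-y\|_\infty\ge\|y^-\|_\infty$ for $x\ge0$. The bound \eqref{eq:LP} is at most the same expression with the factor deleted. Indeed, $0\le X_{ik}\le1$ by \eqref{eq:columns}, so every feasible point of \eqref{eq:LP} has
\[
\lambda_j\le\lambda\tr y^j=H\bullet\big(x(y^j)\tr-X\big)+f\tr(y^j-x)\le\sum_{i,k}|H_{ik}|+\|f\|_1 .
\]
On the instances of Proposition~\ref{prop:sharp}(b), every choice of norms gives $M_0\ge(4-\epsilon)dR$, because $M_0$ bounds $e\tr\lambda$. In contrast, $G\le4R$ and $V_j\le6R$ there.

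\paragraph{The bound of Chen and Burer.} In the form given in \citet[eq.~(26)]{XVZ}, their linear program is \eqref{eq:LP} with $\mathcal F$ replaced by the box $0\le x\le e$, $0\le X_{ik}\le1$, and with additional multipliers for $x\le e$. Setting these to zero maps every feasible point of \eqref{eq:LP} to one of theirs. So $V_j$ is never larger than their bound.

\paragraph{The bound of Gondzio and Y{\i}ld{\i}r{\i}m.} If a lower bound $\ell\le\qmin$ is known, one may add $f\tr x-b\tr\mu\ge2\ell$ to \eqref{eq:LP} without losing any KKT point. Then \eqref{eq:test} gives $V_j\le2(\max_{x\in F}B(x,y^j)-\ell)$. For $q(x)=x\tr Qx$ on the standard simplex, the right-hand side is $2(\max_iQ_{ij}-\ell)$. This is the bound of \citet{GY}, whose multipliers are $\lambda/2$.

\medskip
Neither of the two earlier general bounds has a guarantee like that of Theorem~\ref{thm:comp}.

\begin{example}
Let $A=[1\ \ 1]$, $b=1$, $f=e_1$, and $H=Lee\tr$ with $L\ge1$. Then $R=1$, so $V_j\le6$. For any fixed norms, $M_0$ grows linearly with $L$. The point $x=e_1$, $X=0$, $\mu=-1$, $\lambda=(L,L-1)$ shows that the bounds of Chen and Burer are at least $L-1$.
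\end{example}

\begin{remark}
Without the scaling $U=e$, the number $M_0$ can be smaller than $G/U_j$ for a variable with small $U_j$. Since our bounds on $J$ hold at every KKT point, they can always be imposed together with the bound of \citet{XVZ}.
\end{remark}

\section{Computational complexity results}
\label{sec:complexity}

The constant $4$ of Theorem~\ref{thm:main} becomes $\min\{2d+4,6m\}$ in Theorem~\ref{thm:comp}. In this section we examine this loss, first for the linear program \eqref{eq:LP}, then for arbitrary polynomial-time algorithms, and finally for a modified MILP.

\subsection{Problem instances}
\label{sec:instances}

A {\em 2-CSP} $\Gamma$ has variables $1,\dots,m$, a finite alphabet $\Sigma$, and a list of $N$ constraints $(a,a',\Pi)$ with $a\ne a'$ and $\Pi\subseteq\Sigma\times\Sigma$. A labeling $\sigma\in\Sigma^m$ satisfies such a constraint if $(\sigma_a,\sigma_{a'})\in\Pi$. Let $\omega$ be the largest number of constraints satisfied by one labeling. We associate with $\Gamma$ the problem
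\[
\begin{array}{rrl}
{\rm QP}(\Gamma):\qquad&\min&-\displaystyle\sum_{(a,a',\Pi)}\ \sum_{(\sigma,\sigma')\in\Pi}x_{a\sigma}x_{a'\sigma'}\\[3ex]
&\st&x_0+\sum_{\sigma\in\Sigma}x_{a\sigma}=1\quad(a=1,\dots,m),\qquad x\ge0 .
\end{array}
\]
It has $m$ equations, $U=e$, and a strictly positive feasible point. The common slack $x_0$ turns the optimal value into a multiplier.

\begin{proposition}\label{prop:csp}
In ${\rm QP}(\Gamma)$ we have $R=\omega$, and every optimal KKT point has $\lambda_0=2\omega$.
\end{proposition}

\begin{proof}
If $x_0<1$, label the variables independently, giving $a$ the label $\sigma$ with probability $x_{a\sigma}/(1-x_0)$. Then $-q(x)$ is $(1-x_0)^2$ times the expected number of satisfied constraints. If $x_0=1$, then $x=e_0$ and $q(x)=0$. Hence $\qmin=-\omega$ and $\qmax=0$. Since $B(x,e_0)=0$, equation \eqref{eq:testKKT} with $y=e_0$ gives $\lambda_0=-2q(x)$.
\end{proof}

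The next two examples show that our analysis of \eqref{eq:LP} is tight up to a factor of $6$ in terms of $m$, and up to an additive $4$ in terms of $d$.

\begin{example}
Let $m\ge2$, $N=\binom m2$, $k=2^N$, and $\Sigma=\mathbb Z/k\mathbb Z$. Impose $\sigma_a-\sigma_{a'}=c_{aa'}$ for all $a<a'$, where the $c_{aa'}$ are the numbers $1,2,4,\dots,2^{N-1}$ in some order. A non-empty signed sum of distinct numbers from this list is non-zero modulo $k$. So the constraints satisfied by a labeling form a forest. A spanning star can be satisfied, and thus $R=\omega=m-1$.

Take $x_0=0$ and $x_{a\sigma}=1/k$. Let the row and the column of $X$ indexed by $0$ vanish. Let $X_{a\sigma,a'\sigma'}=1/k$ if $(a,\sigma)=(a',\sigma')$, or if $a\ne a'$ and these two labels satisfy the constraint between $a$ and $a'$. Let all other entries be zero. Each block of $X$ is $1/k$ times a permutation matrix, so $(x,X)\in\mathcal F$. Also $H\bullet X=-m(m-1)$. With $\mu=(m-1)e$ we get $\lambda_{a\sigma}=(m-1)(1-1/k)$ and $\lambda_0=m(m-1)$. This point is feasible for \eqref{eq:LP}, so $U_0V_0\ge mR$.
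\end{example}

\begin{example}
Let $d\ge1$ and $\epsilon>0$. Let the rows $c_i$ of $C$ be a finite centrally symmetric set of unit vectors in $\R^d$, with $c_2=-c_1$, so dense that $Ct\le e$ implies $\|t\|_2^2\le1+\epsilon$. Choose $A$ with kernel equal to the range of $C$, and $b=Ae$. Then $F=\{e-Ct:Ct\le e\}$ has dimension $d$, and $U_1=2$. Let $q(x)=\|C^\dagger x\|_2^2$. Since $C\tr e=0$, we have $q(e-Ct)=\|t\|_2^2$. So $\qmin=0$ and $1\le R\le1+\epsilon$.

The pair $x=e$, $X=ee\tr-CC\tr$ lies in $\mathcal F$, with $Hx=0$ and $\frac12H\bullet X=-d$. Thus the constant in Proposition~\ref{prop:dim} is exact. The vector $\lambda=d(e_1+e_2)$ satisfies $C\tr\lambda=0$, so $\lambda=A\tr\mu$ for some $\mu$, and $b\tr\mu=e\tr\lambda=2d$. This point is feasible for \eqref{eq:LP}, so $U_1V_1\ge2dR/(1+\epsilon)$.
\end{example}

\subsection{Hardness of computing smaller bounds}

ETH is the hypothesis that, for some $\delta>0$, 3-SAT with $s$ clauses cannot be decided in time $O(2^{\delta s})$. We use two known results.
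\begin{itemize}
\item Under ETH, no polynomial-time algorithm distinguishes 2-CSPs with $\omega=N$ from those with $\omega<N2^{(\log m)^{3/4}}/m$ \citep[Thm.~1 with $\rho=1/4$]{DM}. The alphabet is part of the input.
\item For every fixed $\delta\in(0,1)$, it is NP-hard to distinguish 2-CSPs with $\omega=N$ from those with $\omega\le\delta N$ \citep{ALMSS,Raz}.
\end{itemize}

\begin{theorem}\label{thm:hard}
Fix $c>1$ and $\epsilon>0$. Under ETH, no polynomial-time algorithm returns, for every QP, a valid $V$ with $U_jV_j\le c\,m^{1-\epsilon}R$ for all $j$. If ${\rm P}\ne{\rm NP}$, none returns a valid $V$ with $U_jV_j\le cR$ for all $j$. Both statements hold even for instances with $U=e$ and a strictly positive feasible point.
\end{theorem}

\begin{proof}
Run an algorithm of the first kind on ${\rm QP}(\Gamma)$. By Proposition~\ref{prop:csp}, its output satisfies
\[
2\omega\le V_0\le c\,m^{1-\epsilon}\omega .
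\]
If $\omega=N$, then $V_0\ge2N$. If $\omega<N2^{(\log m)^{3/4}}/m$, then $V_0<cN2^{(\log m)^{3/4}}m^{-\epsilon}$, which is less than $2N$ once $m$ exceeds a constant $m_0$. For $m\le m_0$, the $|\Sigma|^m$ labelings can be enumerated in polynomial time. So the two cases can be distinguished, contrary to the first result above.

For an algorithm of the second kind, $2\omega\le V_0\le c\,\omega$. Then $V_0$ distinguishes $\omega=N$ from $\omega\le N/c$, and the second result applies.
\end{proof}

\subsection{A rescaled reformulation}

The obstacle in Theorem~\ref{thm:hard} is that the multipliers grow as the unknown optimal value decreases. By \eqref{eq:testKKT} this growth is at most linear, so it can be cancelled by rescaling each KKT point according to its objective value. The substitution is that of \citet{CC}. A scaling variable was also used by \citet{PR} to write linear complementarity problems as MILPs.

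Delete the variables outside $J$, so that $U>0$, and let $\gamma=\min\{d,3m-2\}$. Let $\theta$ be the objective value of any feasible point. By linear programming, compute
\[
\ell=\min_{(x,X)\in\mathcal F}\ \tfrac12H\bullet X+f\tr x,\qquad \bar B=\max_j\max_{x\in F}B(x,y^j),\qquad g=\max\Big\{\bar B-\theta,\ \frac{2(\theta-\ell)}{\gamma+1}\Big\}.
\]
We have $\ell\le\qmin\le\theta$. If $\theta=\ell$, the feasible point is optimal. Otherwise $g>0$, and we consider
\[
\begin{array}{rrll}
{\rm HQP:}\qquad&\min&\tau\\
&\st&H\xi+\tau f+A\tr\pi-\eta=0,\quad A\xi=\tau b\\
&&\frac12(f\tr\xi-b\tr\pi)=(\theta+g)\tau-g,\quad \frac2{\gamma+3}\le\tau\le1\\
&&0\le\xi_j\le U_jz_j,\quad 0\le\eta_j\le\frac{2g}{U_j}(1-z_j),\quad z_j\in\{0,1\}&j=1,\dots,n.
\end{array}
\]

\begin{theorem}\label{thm:hom}
Let $\theta>\ell$. Problem HQP can be constructed in polynomial time, and $2g\le4R$. It has an optimal solution, and $\xi/\tau$ solves QP for every optimal solution.
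\end{theorem}

\begin{proof}
The construction uses $O(n)$ linear programs and $d=n-\operatorname{rank}A$. By \eqref{eq:Brange}, $\bar B-\theta\le2R$. By Propositions~\ref{prop:dim} and~\ref{prop:rows}, $\theta-\ell\le(\gamma+1)R$. Hence $2g\le4R$.

If $(\xi,\pi,\eta,z,\tau)$ is feasible for HQP, then $(\xi,\pi,\eta)/\tau$ is a KKT point of QP with objective value $\theta+g-g/\tau$. This value is strictly increasing in $\tau$. So it suffices to show that an optimal KKT point $(x,\mu,\lambda)$ arises in this way.

Put $\tau=g/(\theta+g-\qmin)$ and $(\xi,\pi,\eta)=\tau(x,\mu,\lambda)$. Let $z_j=1$ if $x_j>0$, and $z_j=0$ otherwise. The equations of HQP hold. Also
\[
1\ge\tau\ge\frac{g}{g+\theta-\ell}\ge\frac2{\gamma+3},
\]
so $\xi_j\le U_jz_j$. If $z_j=1$, then $\eta_j=0$. In any case, \eqref{eq:testKKT} gives
\[
U_j\eta_j\le\tau\lambda\tr y^j\le2\tau(\bar B-\qmin)\le2\tau(\theta+g-\qmin)=2g .\qedhere
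\]
\end{proof}

\begin{remark}
The factor of order $\gamma$ is still present in HQP. It has moved from the coefficients of the binary variables to the interval allowed for $\tau$. We do not claim that HQP has a stronger linear relaxation than IQP.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The MILP reformulation of a QP over a polytope does not require a Hoffman constant. The range of the objective determines the worst-case size of the multipliers exactly. Linear programming comes within a factor $O(\min\{d,m\})$ of that size, and under ETH the exponent of $m$ cannot be lowered for IQP.

These results are theoretical, and we have not run numerical experiments. The linear program \eqref{eq:LP} has more constraints than that of \citet{CB}. It would be useful to learn whether its tighter bounds, or the formulation HQP, shorten solution times in practice.

\end{document}
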